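# Period Three Implies Drift: Decentralized SGD on Changing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed network, decentralized SGD (D-SGD) without sampling noise is gradient descent on a penalized risk, so its iterates slow to a halt. We ask which changing networks preserve this property. For periodic schedules of symmetric gossip matrices and small constant stepsizes, the answer is exactly those of period at most two. Under every longer period, D-SGD can be made to reproduce any smooth compactly supported flow, including a chaotic one, even though the empirical risk is a convex quadratic. We also find the worst-case speed of the motion. It is $\frac12\|K-K^\top\|\zeta\kappa\eta^2+O(\eta^3)$, where $\eta$ is the stepsize, $\zeta$ and $\kappa$ measure heterogeneity, and $K$ sums the products of consecutive gossip matrices. Time-symmetric schedules with self-loops and period at least three have worst-case speed $\Theta(\eta^3)$. On a gradient-dominated least-squares problem with i.i.d. data, the drift leaves the averaged model with a constant excess risk.

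## 1 Introduction

In D-SGD, each worker alternates gradient steps on its own data with averaging over its neighbours (Nedić and Ozdaglar, 2009; Lian et al., 2017). To save communication, the neighbours are often rotated through a fixed cycle.

Wang et al. (2026) obtain two results that motivate this paper. For changing gossip matrices $P^t$, they bound the stability of the $r$-th local model through the $r$-th diagonal entry of
$$\sum_{t\le T}\eta_t\,P^TP^{T-1}\cdots P^t .\tag{1}$$
For a fixed matrix with spectral gap $1-\lambda$ and a gradient-dominated empirical risk, they state that the time-averaged model has optimization error
$$O\Big(\frac{\log(2/\delta)}{T+1}+\frac{\eta^3}{(1-\lambda)^2}+\frac{\eta}{1-\lambda}\Big).\tag{2}$$

The matrix (1) need not be symmetric, although every factor is. Its antisymmetric part is seen neither by the diagonal nor by the spectral gaps, and it vanishes on a fixed network. In that case noiseless D-SGD is gradient descent on a penalized risk (Yuan et al., 2016). On a changing network, the usual consensus analysis shows that the mean model takes steps of size $O(\eta^2/(1-\lambda))$ in the long run. It does not say whether these steps cancel or accumulate.

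> *Can changes of topology alone keep D-SGD moving forever? For which schedules, and how fast?*

We classify the periodic schedules that allow perpetual motion, and show that the antisymmetric part of (1) determines its leading speed.

| Schedule | Reference | Worst-case speed |
|---|---|---|
| Fixed | Zeng and Yin (2018) | $0$ |
| Changing, gap $1-\lambda$ | Consensus analysis, as in Koloskova et al. (2020) | $O(\eta^2/(1-\lambda))$ |
| Period 2 | Theorem 1 | $0$ |
| Any period $\ge3$ | Theorem 2 | Positive |
| $K\ne K^\top$ | Theorems 4 and 5 | $\frac12\Vert K-K^\top\Vert\zeta\kappa\eta^2+O(\eta^3)$ |
| Period $\ge3$, time-symmetric, self-loops | Theorems 4 and 6 | $\Theta(\eta^3)$ |

*Table 1: Long-run speed of noiseless D-SGD on smooth losses.*

### 1.1 Differences and Technical Challenges

Convergence analyses for changing networks bound gradient norms or function values. Neither detects motion along a set of minimizers. We measure the displacement over one period instead.

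This raises two difficulties. First, the classification must cover every schedule, including those whose leading drift terms cancel. We therefore avoid expanding in $\eta$, and show that the disagreement between workers can encode the phase of any schedule. Second, a formal expansion of the drift involves higher derivatives of the loss, which smoothness does not control. We replace it with an energy balance and summation by parts.

### 1.2 Contributions

- We prove that a periodic schedule excludes drift for all smooth losses if and only if its period is at most two (Corollary 3). Every longer period can simulate arbitrary flows (Theorem 2).
- We determine the worst-case speed to order $\eta^2$, with its exact constant (Theorems 4 and 5). Sweeping through the topologies forwards and then backwards removes this term, but leaves one of order $\eta^3$ (Theorem 6).
- We show that (2) cannot extend to changing topologies, even with i.i.d. data and no sampling noise (Corollary 7).

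## 2 Related Work

### 2.1 Decentralized gradient methods

The penalized risk for a fixed network is due to Yuan et al. (2016). Zeng and Yin (2018) use it to prove convergence of the iterates for non-convex losses with the Kurdyka–Łojasiewicz property. For changing networks, Tatarenko and Touri (2017) study vanishing stepsizes, and Koloskova et al. (2020) give non-asymptotic rates.

The closest work in learning theory is by Charles and Rush (2022). They show that the server update of federated averaging need not be a gradient field. To our knowledge, neither a classification of gossip schedules nor a sharp speed bound was previously known.

### 2.2 Periodic compositions and drift

Baillon et al. (2012) prove a related dichotomy for periodic projections: limit cycles have a variational characterization for two convex sets, but not for three or more. Our two-step energy is of the type used for symmetric networks by Goles and Olivos (1980) and Marcus and Westervelt (1989). Its use with the Łojasiewicz inequality follows Absil et al. (2005).

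The idea that a non-reciprocal cycle of internal changes produces net motion comes from Purcell (1977). Identities derived from symmetries of a loss appear in Kunin et al. (2021). Rajput et al. (2022) reverse sweeps through the data to cancel order effects in SGD. Sampling noise is another source of motion among minimizers (Li et al., 2022), and we exclude it to isolate the effect of the network.

## 3 Preliminaries

Worker $r\in\{1,\dots,m\}$ holds a sample $S_r$ of size $n$. For a loss $f(w;Z)$ on $\mathbb R^d$, let
$$R_{S_r}(w)=\frac1n\sum_{Z\in S_r}f(w;Z),\qquad R_S=\frac1m\sum_rR_{S_r},\qquad R(w)=\mathbb E f(w;Z).$$
For stacks $U=(u(r))_{r\le m}$ we use the inner product $\langle U,V\rangle=\frac1m\sum_r\langle u(r),v(r)\rangle$. Matrices act on the worker index and carry the spectral norm. We write $J=\frac1m\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$.

**Definition (Gossip schedule).** A schedule is a periodic sequence $(P^t)_{t\in\mathbb Z}$ of symmetric doubly stochastic matrices. Put $Q^t=P^t-J$. We require
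$$\Gamma:=1+\sum_{k\ge1}\max_t\|Q^{t+k-1}\cdots Q^t\|<\infty .$$
Let $\tau$ be the least integer $\ge2$ with $P^{t+\tau}=P^t$ for all $t$. Thus a fixed network has $\tau=2$. The schedule is *time-symmetric* if $P^{s-t}=P^t$ for some $s$ and all $t$.

If $\|Q^t\|\le\lambda<1$ for all $t$, then $\Gamma\le1/(1-\lambda)$. Disconnected rounds are allowed: positive diagonals and a connected union graph already give $\Gamma<\infty$.

**Definition (Green matrix).** Let
$$A_t=\Pi+\sum_{k\ge1}Q^{t-1}\cdots Q^{t-k},\qquad K=\frac1\tau\sum_{t=1}^\tau A_t,\qquad K_a=\frac{K-K^\top}{2}.$$
The matrix $A_t$ is a centred long-run version of (1). It is periodic and satisfies $A_{t+1}=\Pi+Q^tA_t$ and $\|A_t\|\le\Gamma$.

### 3.1 Decentralized SGD

All workers start from a common point and iterate
$$w^{t+1}(r)=\sum_lP^t_{rl}\,w^t(l)-\eta\nabla R_{S_r}(w^t(r)).\tag{3}$$
This is the update of Wang et al. (2026) with full local gradients. For $n=1$ the two coincide.

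Write $W^t$ for the stack of local models, $w^t$ for their mean, and $\bar w^T=\frac1T\sum_{t\le T}w^t$ for the averaged model. With $\Phi(W)=\frac1m\sum_rR_{S_r}(w(r))$, the update reads $W^{t+1}=P^tW^t-\eta\nabla\Phi(W^t)$.

**Definition (Speed).** For a sequence $(U_t)$, put $\|U_t\|_{\rm rms}=\limsup_T\big(\frac1T\sum_{t\le T}\|U_t\|^2\big)^{1/2}$. The speed of a run is
$$v=\tfrac1\tau\,\|w^{t+\tau}-w^t\|_{\rm rms}.$$
Oscillation that repeats in every period does not contribute to $v$. If the steps are bounded, then $\limsup_T\|w^T\|/T\le v$.

## 4 Drift Bounds

The following assumptions are imposed on a convex set containing all local iterates.

**Assumption 4.1 (Regularity).** Each $R_{S_r}$ is bounded below, Lipschitz and $\beta$-smooth.

**Assumption 4.2 (Heterogeneity).** The stack $g(w)=(\nabla R_{S_r}(w)-\nabla R_S(w))_r$ satisfies $\|g(w)\|\le\zeta$ and is $\kappa$-Lipschitz.

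*Remark.* The second assumption only names two constants. It follows from the first, and we may take $\kappa\le\beta$.

### 4.1 Period Two

**Theorem 1.** *Let $\tau=2$, let Assumption 4.1 hold, and let $\eta\le1/(4\beta\Gamma)$. Then $\sum_t\|W^{t+2}-W^t\|^2<\infty$, so $v=0$. If the local risks are also real analytic on $\mathbb R^d$ and the iterates are bounded, then $W^{2t}$ and $W^{2t+1}$ both converge.*

*Remark.* The two matrices need not commute, be positive semidefinite, or have connected graphs.

### 4.2 Period Three and Beyond

**Theorem 2.** *Let $\tau\ge3$, $0<\eta\le1/(8\Gamma)$ and $\epsilon\in(0,1)$. Let $V$ be a smooth vector field supported in the unit ball of $\mathbb R^k$, with flow $\varphi_s$. For every sufficiently small $h>0$, there are smooth local risks on a space $\mathbb R^k\times\mathbb R^{N}$, a point $p^1\in\mathbb R^N$ and a time $t_0$ with the following properties.*

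1. *$R_S(x,p)$ does not depend on $x$ and is a strongly convex quadratic in $p$.*
2. *The Hessian of each $R_{S_r}$ is everywhere within $\epsilon$ of $\operatorname{diag}(0,I_N)$.*
3. *For every $\|x\|\le1$, the run started at $(x,p^1)$ is bounded, and*
$$x^{t_0+j\tau}(r)=\varphi_{jh}(x)\qquad\text{for all } j\ge0\text{ and all } r.$$

*Remark.* The $x$-coordinate parametrizes the minimizers of $R_S$, and centralized gradient descent never changes it. If the flow of $V$ contains a horseshoe, the period map of D-SGD on this coordinate has positive topological entropy.

Now take $V$ to be a rotation near a circle, and rescale the losses. Together with Theorem 1, this gives the classification.

**Corollary 3.** *Fix a schedule, $\beta>0$ and $0<\eta\le1/(4\beta\Gamma)$. Then $v=0$ for every run satisfying Assumption 4.1 if and only if $P^{t+2}=P^t$ for all $t$.*

### 4.3 Sharp Speed

**Theorem 4.** *Let Assumptions 4.1 and 4.2 hold and let $\eta\le1/(4\beta\Gamma)$. For an absolute constant $C$,*
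$$v\le\|K_a\|\,\zeta\kappa\,\eta^2+C\beta^2\zeta\,\Gamma(\Gamma+\tau)\,\eta^3 .$$

The leading term is attained by fitting a mean up to a free phase:
$$f(w;Z)=\tfrac12|y-Ze^{i\theta}|^2,\qquad w=(\theta,y)\in\mathbb R\times\mathbb C,\quad Z\in\mathbb C.\tag{4}$$
Let $c_r$ be the mean of $S_r$, and let $\mu=\frac1m\sum_rc_r$. For every dataset,
$$R_S-\min R_S=\tfrac12|y-\mu e^{i\theta}|^2\le\tfrac12\|\nabla R_S\|^2,$$
so $R_S$ is gradient dominated. For complex stacks we use $\langle a,b\rangle=\frac1m\sum_ra_r^*b_r$, where $*$ denotes conjugation.

**Theorem 5.** *Fix a schedule, a dataset and an initial point for the loss (4). For all small $\eta$ and all sufficiently large $t\le t'$, we have $R_S(w^t)-\min R_S=O(\eta^2)$ and*
$$\theta^{t'}-\theta^t=\big(\omega\eta^2+O(\eta^3)\big)(t'-t)+O(\eta),\qquad \omega=\frac{\operatorname{Im}\langle c,Kc\rangle}{1+|\mu|^2}.$$
*The implied constants do not depend on $\eta,t,t'$. If $K_a\ne0$, there are a dataset and an initial point for which $\beta=O(1)$, $\zeta,\kappa=1+O(\eta)$ and $v=\|K_a\|\eta^2+O(\eta^3)$.*

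Other values of $\zeta$ and $\kappa$ follow by rescaling the loss and the parameter.

**Example (Round robin).** Three workers use the pairs $(1,2),(2,3),(3,1)$ in turn, each for $N$ rounds. Let $P^t$ be $(1-\lambda)J$ plus $\lambda$ times the matrix that averages the current pair, where $0<\lambda\le1$. Then
$$\|K_a\|=\frac{\sqrt3\,(\lambda+\dots+\lambda^N)^2}{2N(4-2\lambda^N+\lambda^{2N})}.\tag{5}$$
Plain pairwise averaging, $N=\lambda=1$, gives $1/(2\sqrt3)$. For $\frac12\le\lambda<1$ and $N=\lceil1/(1-\lambda)\rceil$, the value has order $1/(1-\lambda)$. This is the largest possible order, since $\|K_a\|\le\Gamma$.

### 4.4 Time-Symmetric Case

**Theorem 6.** *A time-symmetric schedule has $K_a=0$, so Theorem 4 gives $v=O(\eta^3)$. If also $\tau\ge3$ and all $P^t_{rr}>0$, there are analytic local risks on $\mathbb R^3$ and a constant $c_0>0$ such that $v\ge c_0\eta^3$ for all small $\eta$. These risks do not depend on $\eta$, they satisfy Assumption 4.1, and $R_S$ is gradient dominated.*

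*Remark.* The theorem covers forward and backward sweeps $P_1,\dots,P_k,P_k,\dots,P_1$, as well as periodic global averaging $I,\dots,I,J$.

## 5 Averaged Model

For $\mu\ne0$, the minimizers of the empirical risk for (4) form a helix. A drifting run stays close to the helix, while its time average approaches the axis.

**Corollary 7.** *Use the loss (4), with i.i.d. samples from a law that has a density and bounded support. Almost surely, the following hold for all small $\eta$ and all sufficiently large $T$.*

1. *If $K\ne K^\top$, then*
$$R_S(\bar w^T)-\min R_S=\tfrac12|\mu|^2+O(\eta),\qquad R(\bar w^T)-\min R=\tfrac12|\mathbb EZ|^2+O(\eta).$$
2. *If $\tau=2$, then $R_S(\bar w^T)-\min R_S=O(\eta^2)$.*

*Remark.* Take $n=1$ and the round robin with $N=1$ and $\lambda=\frac12$. The loss is bounded, Lipschitz and smooth on a convex set containing the iterates. The gradient variance is zero, and every round has spectral gap $\frac12$. Yet the optimization error of $\bar w^T$ does not vanish as $T\to\infty$ and then $\eta\to0$. So (2) does not carry over to changing topologies.

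## 6 Concluding Remarks

Alternating between two topologies preserves a variational structure of D-SGD, and every longer period destroys it. The matrix (1) plays two roles: its diagonal bounds the stability of local models, and its antisymmetric part sets the speed of the drift.

*Limitations.* The results concern constant stepsizes, periodic schedules and exact local gradients. The classification is for update (3), and we have not classified the variant that gossips after the gradient step. The losses in Theorem 2 depend on $\eta$, unlike those in Theorems 5 and 6. If $\tau\ge3$ and $K=K^\top$ but Theorem 6 does not apply, we prove that the worst-case speed is positive and $O(\eta^3)$. We do not determine its exact order in that case.

## Appendix A. Technical Tools

**Lemma 8.** *Let $U_{t+1}=Q^tU_t+B_t$. For $p\in\{1,2,\infty\}$,*
$$\|(U_t)_{s\le t\le T}\|_{\ell_p}\le\Gamma\|U_s\|+\Gamma\|(B_t)_{s\le t<T}\|_{\ell_p}.$$
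*Also, $\|U_t\|_{\rm rms}\le\Gamma\|B_t\|_{\rm rms}$ and $\limsup\|U_t\|\le\Gamma\limsup\|B_t\|$.*

*Proof.* Let $\gamma_0=1,\gamma_1,\dots$ be the terms defining $\Gamma$. Unrolling the recursion gives
$$\|U_t\|\le\gamma_{t-s}\|U_s\|+\sum_{j=s}^{t-1}\gamma_{t-1-j}\|B_j\|.$$
The claims follow from Young's convolution inequality and the summability of $(\gamma_k)$. ∎

Throughout the appendices, put
$$D_t=\Pi W^t,\quad e_t=w^{t+1}-w^t,\quad g_t=g(w^t),\quad N_t=D_t+\eta A_tg_t,\quad\varepsilon=\beta\zeta\Gamma\eta^2 .$$

**Lemma 9.** *Under the hypotheses of Theorem 4:*

*(a) $\|D_t\|\le2\zeta\Gamma\eta$. Both $\eta\|\Pi\nabla\Phi(W^t)-g_t\|$ and $\|e_t+\eta\nabla R_S(w^t)\|$ are at most $2\varepsilon$.*

*(b) $R_S(w^{t+1})\le R_S(w^t)-\frac\eta2\|\nabla R_S(w^t)\|^2+2\varepsilon^2/\eta$, and $\|e_t\|_{\rm rms}\le4\varepsilon$.*

*(c) $\|N_{t+1}-Q^tN_t\|\le2\varepsilon+\frac14\|e_t\|$, and $\|N_t\|_{\rm rms}\le3\Gamma\varepsilon$.*

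*Proof.* We have $D_1=0$ and $D_{t+1}=Q^tD_t-\eta\Pi\nabla\Phi(W^t)$. Smoothness gives $\|\nabla\Phi(W^t)-\nabla\Phi(JW^t)\|\le\beta\|D_t\|$. By Lemma 8,
$$\|D_{t+1}\|\le\eta\Gamma\big(\zeta+\beta\max_{s\le t}\|D_s\|\big),$$
and (a) follows by induction.

Since $\beta\le1/\eta$,
$$R_S(w^{t+1})\le R_S(w^t)-\tfrac\eta2\|\nabla R_S(w^t)\|^2+\tfrac1{2\eta}\|e_t+\eta\nabla R_S(w^t)\|^2 .$$
Summing over $t$ gives $\|\eta\nabla R_S(w^t)\|_{\rm rms}\le2\varepsilon$, and (b) follows.

The recursion for $A_t$ gives
$$N_{t+1}-Q^tN_t=-\eta(\Pi\nabla\Phi(W^t)-g_t)+\eta A_{t+1}(g_{t+1}-g_t).$$
Parts (a) and (b) and Lemma 8 now prove (c). ∎

**Lemma 10 (Łojasiewicz, 1963).** *Let $\Psi$ be real analytic on a Euclidean space, let $\mathcal C$ be compact, and let $a\in\mathbb R$. There are $\vartheta\in[\frac12,1)$ and $C$ such that $|\Psi-a|^\vartheta\le C\|\nabla\Psi\|$ at all points of $\mathcal C$ where $|\Psi-a|$ is sufficiently small.*

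This is the usual local inequality combined with a finite cover of $\mathcal C\cap\{\Psi=a\}$.

We also use the displacement over one period:
$$\Delta_t=W^{t+\tau}-W^t,\qquad\delta_t=w^{t+\tau}-w^t,\qquad E_t=\Pi\Delta_t .$$
Subtracting the updates at times $t+\tau$ and $t$ gives
$$\|E_{t+1}-Q^tE_t\|\le\eta\beta\|\Delta_t\|,\qquad\|\delta_{t+1}-\delta_t\|\le\eta\beta\|\Delta_t\|.\tag{6}$$

## Appendix B. Period Two

*Proof of Theorem 1.* Put $\phi_t(W)=\frac12\langle W,P^tW\rangle-\eta\Phi(W)$, so that $W^{t+1}=\nabla\phi_t(W^t)$. Define
$$\mathcal E_t=\langle W^t,W^{t+1}\rangle-\phi_t(W^t)-\phi_{t+1}(W^{t+1}).$$
This equals $\eta\Phi(W^t)+\eta\Phi(W^{t+1})-\frac12\|e_t\|^2$ plus a quadratic form in $(D_t,D_{t+1})$. Since $e_t$ and $D_t$ are bounded, $\mathcal E_t$ is bounded below.

Because $\phi_{t+2}=\phi_t$,
$$\mathcal E_t-\mathcal E_{t+1}=\phi_t(W^{t+2})-\phi_t(W^t)-\langle\nabla\phi_t(W^t),\Delta_t\rangle .$$
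We have $\langle\Delta_t,P^t\Delta_t\rangle\ge\|\Delta_t\|^2-2\|E_t\|^2$ and $\eta\beta\le\frac14$. Hence
$$\mathcal E_t-\mathcal E_{t+1}\ge\tfrac38\|\Delta_t\|^2-\|E_t\|^2,\qquad|\mathcal E_t-\mathcal E_{t+1}|\le\|\Delta_t\|^2 .$$
By (6) and Lemma 8, $\sum_{t=s}^T\|E_t\|^2\le2\Gamma^2\|\Delta_s\|^2+\frac18\sum_{t=s}^T\|\Delta_t\|^2$. Therefore
$$\tfrac14\sum_{t=s}^T\|\Delta_t\|^2\le\mathcal E_s-\mathcal E_{T+1}+2\Gamma^2\|\Delta_s\|^2 .\tag{7}$$
This proves square summability. It follows that $\mathcal E_t$ has a limit $\mathcal E_\infty$.

In the analytic case, let $\Psi(U,U')=\langle U,U'\rangle-\phi_1(U)-\phi_2(U')$. Evaluate it at the pair $W^t,W^{t+1}$, with the odd-indexed iterate first. Its value is $\mathcal E_t$, and its two partial gradients are $0$ and $-\Delta_t$. Lemma 10 gives $|\mathcal E_t-\mathcal E_\infty|^\vartheta\le C\|\Delta_t\|$ for large $t$.

Put $\sigma_t=\sum_{s\ge t}\|\Delta_s\|^2$. By (7), $\sigma_t^\vartheta\le C'\|\Delta_t\|$ for large $t$. Whenever $\Delta_t\neq0$, this gives
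$$\|\Delta_t\|=\frac{\sigma_t-\sigma_{t+1}}{\|\Delta_t\|}\le C'\,\frac{\sigma_t-\sigma_{t+1}}{\sigma_t^\vartheta}\le\frac{C'}{1-\vartheta}\big(\sigma_t^{1-\vartheta}-\sigma_{t+1}^{1-\vartheta}\big).$$
Thus $\sum_t\|W^{t+2}-W^t\|<\infty$, and both subsequences converge. ∎

## Appendix C. Period Three and Beyond

Let $\mathcal X$ be the space of $\tau$-periodic sequences $u=(u_t)$ in $\mathbb R^m$. Define
$$(\mathcal Lu)_t=u_{t+1}-P^tu_t .$$

### C.1 Encoding the phase

**Lemma 11.** *Under the hypotheses of Theorem 2, there are quadratics $\psi_1,\dots,\psi_m$, with Hessians within $\epsilon/2$ of the identity, such that every run of (3) on them converges to a $\tau$-periodic orbit $Y$. Moreover, the $m\tau$ points $Y_t(r)$ are pairwise distinct.*

*Proof.* **Step 1: an invariant subspace.** Every solution of $u_{t+1}=(P^t-\eta I)u_t$ tends to zero. Indeed, its mean contracts by $1-\eta$, and its zero-mean part is summable by Lemma 8 with $p=1$. So the period map of this recursion has spectral radius below one, and $\mathcal G=(\mathcal L+\eta)^{-1}$ exists.

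Let $\pi_r$ be the projection of $\mathcal X$ onto the entries of worker $r$. Let $\mathcal V$ be the smallest subspace that contains the constant $1$ and is invariant under $\mathcal G$ and all $\pi_r$. Finite dimension gives $\mathcal G\mathcal V=\mathcal V$, so $\mathcal V$ is also invariant under $\mathcal L$. Since $\sum_r\pi_r=I$, the space $\mathcal V=\mathcal G\mathcal V$ is spanned by the words
$$\mathcal G\pi_{r_q}\cdots\mathcal G\pi_{r_1}1,\qquad q\ge1.\tag{8}$$

**Step 2: $\mathcal V$ separates all pairs $(r,t)$.** The element $\pi_r1$ separates worker $r$ from the others. Fix a shift $s$, and call $(r,t)$ *blind* if $u_t(r)=u_{t+s}(r)$ for all $u\in\mathcal V$. For $l\ne r$,
$$(\mathcal L\pi_lu)_t(r)=-P^t_{rl}\,u_t(l),\qquad(\mathcal L\pi_ru)_t(r)=u_{t+1}(r)-P^t_{rr}\,u_t(r).$$
Suppose that $(r,t)$ is blind. Then:

- The first identity with $u=1$ shows that $P^t$ and $P^{t+s}$ have the same $r$-th row.
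- The first identity with general $u$ shows that $(l,t)$ is blind whenever $P^t_{rl}>0$.
- The second identity shows that $(r,t+1)$ is blind.

The union graph is connected because $\Gamma<\infty$. Hence one blind pair makes all pairs blind. Then $s$ is a period of the schedule, so $\tau$ divides $s$.

**Step 3: realizing a word.** Given two distinct pairs, choose a word (8) that separates them. On $\mathbb R^q$, with the convention $y_0=1$, consider
$$\psi_r(y)=\tfrac12\|y\|^2-a\sum_{j=1}^q\mathbf 1_{\{r=r_j\}}\,y_{j-1}y_j .$$
For small $a$, the period map still has spectral radius below one. So all runs converge to a unique periodic orbit. Its coordinates $Y^{(j)}\in\mathcal X$ satisfy
$$Y^{(j)}=\eta a\,\mathcal G\big(\pi_{r_j}Y^{(j-1)}+\pi_{r_{j+1}}Y^{(j+1)}\big),$$
where $Y^{(0)}=1$ and the last term is absent for $j=q$. The Neumann series in $a$ gives
$$Y^{(q)}=(\eta a)^q\big(\mathcal G\pi_{r_q}\cdots\mathcal G\pi_{r_1}1+O(a)\big).$$
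For small $a>0$, this separates the two pairs. Take the direct sum of these finitely many constructions. ∎

### C.2 Proof of Theorem 2

**Step 1: switches.** Take the $\psi_r$ of Lemma 11. Append one coordinate with the common loss $\frac12y^2$ and initial value $1$, so that it equals $(1-\eta)^{t-1}$ at time $t$. Start the other coordinates at zero, and call the resulting run $y^t(r)$.

For a large $t_0\equiv1\pmod\tau$, the compact sets
$$\mathcal C_{r,s}=\overline{\{y^t(r):t\ge t_0,\ t\equiv s\ (\mathrm{mod}\ \tau)\}},\qquad r\le m,\quad 1\le s\le\tau,$$
are pairwise disjoint. The appended coordinate keeps the finitely many earlier iterates outside them. Choose smooth compactly supported functions $\chi_{r,s}$ that equal $1$ near $\mathcal C_{r,s}$ and vanish near the other sets and near the earlier iterates.

**Step 2: three gradient steps.** Introduce $z\in\mathbb R^k$. Put
$$b=\sqrt h,\qquad V_h=(\varphi_h-\mathrm{id})/h,\qquad U=\big((1-\eta)V_h+\mathrm{id}\big)\circ\varphi_h^{-1}.$$
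Define $u_1,u_2,u_3$ by
$$\eta u_1=-b\langle z,V_h(x)\rangle,\qquad\eta u_2=-b\langle z,x\rangle,\qquad\eta u_3=(1-\eta)\Big(b\langle z,U(x)\rangle-\tfrac{b^2}2\|U(x)\|^2\Big).$$
Gradient steps of size $\eta$ on $\frac12\|z\|^2+u_s$, for $s=1,2,3$, act as
$$(x,0)\mapsto(x,bV_h(x))\mapsto\big(\varphi_h(x),\,bU(\varphi_h(x))\big)\mapsto(\varphi_h(x),0).\tag{9}$$
In the last step, $\nabla_xu_3$ is a multiple of $DU^\top(z-bU)$ and therefore vanishes.

For small $h$ and $\|x\|\le1$, all points in (9) lie in $\{\|x\|\le1,\|z\|\le1\}$. Multiply each $u_s$ by a fixed smooth cutoff equal to $1$ near this set. The derivatives of $V_h$ and $U$ are locally bounded uniformly in $h$, so $\|u_s\|_{C^2}\to0$ as $h\to0$.

**Step 3: the losses.** Let $p=(z,y)$ and $p^1=(0,y^1)$. Since $\tau\ge3$ forces $m\ge2$, we can set
$$R_{S_r}=\psi_r(y)+\tfrac12\|z\|^2+\sum_{s=1}^3\Big(\chi_{r,s}(y)-\frac1{m-1}\sum_{l\ne r}\chi_{l,s}(y)\Big)u_s(x,z).$$
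The last sum cancels when averaged over $r$, which proves property 1. Property 2 holds for small $h$.

All the functions $\chi_{l,s}$ are constant near every point $y^t(r)$. By induction, the $y$-coordinates therefore follow the run of Step 1, and all workers hold the same $(x,z)$. Before $t_0$ this pair does not move. From $t_0$ on, each period applies (9) in its first three rounds and leaves the pair fixed in the remaining rounds. This proves property 3. ∎

## Appendix D. Upper Bound on the Speed

*Proof of Theorem 4.* Let $u=\|\delta_t\|_{\rm rms}=\tau v$ and $h_t=g_{t+\tau}-g_t$. Lemmas 8 and 9 and (6) give
$$u\le4\tau\varepsilon,\qquad\|\Delta_t\|_{\rm rms}\le2u,\qquad\|E_t\|_{\rm rms}\le2\eta\beta\Gamma u,$$
$$\|\delta_{t+1}-\delta_t\|_{\rm rms}\le2\eta\beta u,\qquad\|h_t\|_{\rm rms}\le\kappa u .$$
Put $\rho=\eta\beta(\Gamma+\tau)\varepsilon u$. Write $a_t\approx b_t$ if
$$\limsup_T\Big|\frac1T\sum_{t\le T}(a_t-b_t)\Big|\le C\rho$$
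for an absolute constant $C$. A bounded sequence is equivalent in this sense to each of its time shifts. All other errors below are bounded by the Cauchy–Schwarz inequality.

**Step 1: energy balance.** By smoothness, with error at most $2\eta\beta u^2$,
$$\eta\big(\Phi(W^{t+\tau})-\Phi(W^t)\big)\approx\eta\langle\nabla\Phi(W^t),\Delta_t\rangle=-\langle e_t,\delta_t\rangle+\eta\langle\Pi\nabla\Phi(W^t),E_t\rangle .$$

**Step 2: the mean.** We have $\delta_t=\sum_{j=0}^{\tau-1}e_{t+j}$. With error at most $4\varepsilon\cdot2\tau\eta\beta u$,
$$\frac1\tau\|\delta_t\|^2=\frac1\tau\sum_j\langle e_{t+j},\delta_t\rangle\approx\frac1\tau\sum_j\langle e_{t+j},\delta_{t+j}\rangle\approx\langle e_t,\delta_t\rangle .$$

**Step 3: the disagreement.** Use the identity
$$\langle g_t,E_t\rangle=\langle g_{t+\tau},D_{t+\tau}\rangle-\langle g_t,D_t\rangle-\langle h_t,D_{t+\tau}\rangle$$
together with Lemma 9. This gives
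$$\eta\langle\Pi\nabla\Phi(W^t),E_t\rangle\approx\eta\langle g_t,E_t\rangle\approx-\eta\langle h_t,D_{t+\tau}\rangle\approx\eta^2\langle h_t,A_tg_{t+\tau}\rangle\approx\eta^2\langle h_t,A_tg_t\rangle .$$
The four errors are at most $4\eta\beta\Gamma\varepsilon u$, zero, $3\eta\beta\Gamma\varepsilon u$ and $\eta^2\beta^2\Gamma u^2$, respectively.

**Step 4: averaging over the period.** Write $A_t-K=M_t-M_{t-1}$, with $M_t$ periodic and $\|M_t\|\le2\tau\Gamma$. Let $k_t=g_{t+1}-g_t$. Then $\|k_t\|_{\rm rms}\le4\beta\varepsilon$ and $h_{t+1}-h_t=k_{t+\tau}-k_t$.

Summation by parts with step one shows that $\langle h_t,(A_t-K)g_t\rangle$ equals, up to telescoping bounded terms,
$$-\langle h_{t+1},M_tk_t\rangle-\langle k_{t+\tau}-k_t,M_tg_t\rangle .$$
Summation by parts with step $\tau$ replaces the second term by $\langle k_{t+\tau},M_th_t\rangle$. Thus, with error at most $16\eta^2\beta^2\tau\Gamma\varepsilon u$,
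$$\eta^2\langle h_t,A_tg_t\rangle\approx\eta^2\langle h_t,Kg_t\rangle .$$

**Step 5: removing the symmetric part.** For $K_s=K-K_a$,
$$2\langle h_t,K_sg_t\rangle=\langle g_{t+\tau},K_sg_{t+\tau}\rangle-\langle g_t,K_sg_t\rangle-\langle h_t,K_sh_t\rangle ,$$
so $\eta^2\langle h_t,K_sg_t\rangle\approx0$. Combining the five steps,
$$\tfrac1\tau\|\delta_t\|^2+\eta\big(\Phi(W^{t+\tau})-\Phi(W^t)\big)\approx\eta^2\langle h_t,K_ag_t\rangle .$$
Since $\Phi$ is bounded below, the time average of the second term has nonnegative lower limit. Hence $u^2/\tau\le\eta^2\|K_a\|\zeta\kappa u+C\rho$. If $u>0$, divide by $u$ to finish. ∎

## Appendix E. Lower Bounds and the Averaged Model

### E.1 Losses with a screw symmetry

Both lower bounds use local risks that equal $\psi_r(e^{-i\theta}y)$ up to a constant, where
$$\psi_r(u)=\tfrac12|u|^2+\varrho\operatorname{Re}u\operatorname{Im}u-\operatorname{Re}(c_r^*u),\qquad\varrho\in\{0,\tfrac12\}.$$
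The loss (4) is the case $\varrho=0$. Write $Y^t\in\mathbb C^m$ for the stack of $y$-coordinates, and $(\theta^t,y^t)$ for the mean model.

**Lemma 12.** *For small $\eta$, Assumption 4.1 holds with constants independent of $\eta$. We have $R_S(w^t)-\min R_S=O(\eta^2)$ for large $t$, and for all $t$ if $w^1$ is a minimizer. Moreover,*
$$\theta^{t+1}-\theta^t=-\operatorname{Im}\langle Y^t,Y^{t+1}\rangle .\tag{10}$$

*Proof.* The $y$-gradient is
$$\nabla_yR_{S_r}=y+i\varrho e^{2i\theta}y^*-c_re^{i\theta}.$$
Let $B=\max(\|c\|,|y^1|)$ and $\eta\Gamma\le\frac17$. We show by induction that $|y^t|\le3B$ and $\|\Pi Y^t\|\le B$. If these bounds hold up to time $t$, then $|y^{t+1}|\le(1-\eta)|y^t|+3\eta B\le3B$, and Lemma 8 gives $\|\Pi Y^{t+1}\|\le7\eta\Gamma B\le B$.

So the local iterates stay in the cylinder $|y|\le4\sqrt m\,B$. On this convex set, the risks and their first two derivatives are bounded.

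The mean of the $\psi_r$ is $\frac12$-strongly convex, so $\|\nabla R_S\|^2\ge R_S-\min R_S$. By Lemma 9(b), each step multiplies the optimization error by at most $1-\eta/2$ and adds $O(\eta^3)$. This proves the error bound.

Each local risk is invariant under $(\theta,y)\mapsto(\theta+s,e^{is}y)$. Differentiating in $s$ gives $\partial_\theta R_{S_r}=-\operatorname{Im}(y^*\nabla_yR_{S_r})$. Averaging (3) over the workers then yields
$$\theta^{t+1}-\theta^t=\operatorname{Im}\langle Y^t,P^tY^t-Y^{t+1}\rangle .$$
Since $P^t$ is real and symmetric, this is (10). ∎

### E.2 Proof of Theorem 5

Write $y^t=e^{i\theta^t}(\mu+\nu_t)$. For large $t$, Lemma 12 gives $\nu_t=O(\eta)$, and hence $\nabla R_S(w^t)=O(\eta)$. By Lemma 9(a), both $e_t$ and $\nu_{t+1}-\nu_t$ are $O(\eta^2)$. Lemmas 9(c) and 8 then give $N_t=O(\eta^2)$. Its $y$-component reads
$$\Pi Y^t=\eta e^{i\theta^t}A_tc+O(\eta^2).$$
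Since $A_{t+1}=\Pi+Q^tA_t$ and $Q^t$ is symmetric,
$$\operatorname{Im}\langle\Pi Y^t,\Pi Y^{t+1}\rangle=\eta^2\operatorname{Im}\langle A_tc,A_{t+1}c\rangle+O(\eta^3)=-\eta^2\operatorname{Im}\langle c,A_tc\rangle+O(\eta^3).$$
The means contribute
$$\operatorname{Im}\big((y^t)^*y^{t+1}\big)=|\mu|^2(\theta^{t+1}-\theta^t)+\operatorname{Im}\big(\mu^*(\nu_{t+1}-\nu_t)\big)+O(\eta^3).$$
Substituting both into (10),
$$(1+|\mu|^2)(\theta^{t+1}-\theta^t)=\eta^2\operatorname{Im}\langle c,A_tc\rangle-\operatorname{Im}\big(\mu^*(\nu_{t+1}-\nu_t)\big)+O(\eta^3).$$
Sum over time. The $\nu$-terms telescope to $O(\eta)$, and the $A_t$ average to $K$. This proves the formula.

For sharpness, let $c$ be a unit eigenvector of the Hermitian matrix $-iK_a$ with eigenvalue $\|K_a\|$. Since $K_a\mathbf 1=0$, we have $\mu=0$ and $\omega=\|K_a\|$. Start at the origin. By Lemmas 12 and 9(a), all local iterates lie in a cylinder $|y|\le O(\eta)$. On that cylinder,
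$$g(\theta,y)=\big(\operatorname{Im}(y^*c_re^{i\theta}),\,-c_re^{i\theta}\big)_r$$
has norm and Lipschitz constant at most $1+O(\eta)$. The formula gives $v\ge\|K_a\|\eta^2-O(\eta^3)$, and Theorem 4 gives the reverse inequality. ∎

### E.3 Proof of Theorem 6

Equip $\mathcal X$ with the inner product $[u,u']=\frac1\tau\sum_{t=1}^\tau\langle u_t,u'_t\rangle$. Then $(\mathcal L^\top u)_t=u_{t-1}-P^tu_t$. By Lemma 8, $\mathcal L$ is invertible on sequences with values in $\mathbf 1^\perp$. Call its inverse $\mathcal K$. A real vector $a\perp\mathbf 1$, viewed as a constant sequence, satisfies $(\mathcal Ka)_t=A_ta$.

**Step 1: symmetry.** The reflection $u_t\mapsto u_{s-t}$ is an isometry that fixes constant sequences and conjugates $\mathcal K$ to $\mathcal K^\top$. Hence $[a',\mathcal Ka]=[\mathcal Ka',a]$ for constant $a,a'$, which means $K=K^\top$. It also follows that $\mathcal Ka$ and $\mathcal K^\top a$ have equal norms. Therefore
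$$[\mathcal Ka,\ \mathcal Ka-\mathcal K^\top a]=\tfrac12\|\mathcal Ka-\mathcal K^\top a\|^2 .\tag{11}$$

**Step 2: (11) is positive for some $a$.** Otherwise $\mathcal L^\top\mathcal Ka=a=\mathcal L\mathcal Ka$ for all $a$, so $A_{t-1}=A_{t+1}$ for all $t$. The recursion for $A_t$ then gives $(Q^{t+2}-Q^t)A_t=0$.

Suppose $A_ta=0$ with $a\perp\mathbf 1$. Then $A_{t+1}a=a$, and $0=A_{t+2}a=a+P^{t+1}a$. A stochastic matrix with positive diagonal does not have the eigenvalue $-1$, so $a=0$. Thus $A_t$ is invertible on $\mathbf 1^\perp$, and $Q^{t+2}=Q^t$. This contradicts $\tau\ge3$.

**Step 3: the drift.** Fix such an $a$. Take $\varrho=\frac12$ and $c=a$ in Section E.1, and start at the origin. Lemmas 12 and 9(a) give $Y^t=O(\eta)$, so all $\theta$-gradients are $O(\eta)$. It follows that $\theta^t(r)-\theta^t$ and $\theta^{t+1}-\theta^t$ are $O(\eta^2)$. Hence $p_t=e^{-i\theta^t}Y^t$ satisfies
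$$p_{t+1}=P^tp_t+\eta a-\eta\big(p_t+\tfrac i2p_t^*\big)+O(\eta^3).$$
The mean of $p_t$ contracts by $1-\eta/2$ up to an error $O(\eta^3)$, so it is $O(\eta^2)$.

Put $\alpha=\mathcal Ka$. Apply Lemma 8 to the zero-mean part of the recursion, and then to its imaginary part. For large $t$ we obtain
$$\Pi p_t=\eta\alpha_t+O(\eta^2),\qquad\operatorname{Im}\Pi p_t=-\tfrac{\eta^2}2(\mathcal K\alpha)_t+O(\eta^3).$$
Identity (10) becomes
$$\theta^{t+1}-\theta^t=\tfrac{\eta^3}2\big(\langle\alpha_t,(\mathcal K\alpha)_{t+1}\rangle-\langle(\mathcal K\alpha)_t,\alpha_{t+1}\rangle\big)+O(\eta^4).$$
The average of the bracket over a period is
$$[\mathcal K\alpha,(\mathcal L^\top-\mathcal L)\alpha]=[\alpha,\ \alpha-\mathcal K^\top a].$$
This is the positive quantity (11). So $\liminf_T\theta^T/T\ge c_0\eta^3$ for small $\eta$. ∎

### E.4 Proof of Corollary 7

If $K_a\ne0$, then $\operatorname{Im}\langle c,Kc\rangle$ is a nonzero real polynomial in $c$. Since $c$ has a density, $\omega\ne0$ almost surely.

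Let $H=\lfloor2\pi/(|\omega|\eta^2)\rfloor$. For large $t$ and $0\le j<H$, Theorem 5 gives
$$\theta^{t+j}=\theta^t\pm2\pi j/H+O(\eta),$$
with the sign of $\omega$. Thus $y^t=\mu e^{i\theta^t}+O(\eta)$ has average $O(\eta)$ over every late window of length $H$. So the $y$-coordinate of $\bar w^T$ is $O(\eta)$ for large $T$. The optimization error and the excess risk equal $\frac12|y-\mu e^{i\theta}|^2$ and $\frac12|y-(\mathbb EZ)e^{i\theta}|^2$, which proves part 1.

For part 2, the function $\Psi$ of Appendix B is unchanged when $2\pi$ is added to all $\theta$-coordinates. Modulo this translation the iterates are bounded, by Lemmas 12 and 9(a). Lemma 10 therefore applies along the run, and the proof of Theorem 1 shows that $w^{2t}$ and $w^{2t+1}$ converge. The two limits are $O(\eta^2)$ apart and have optimization error $O(\eta^2)$. The averaged model converges to their midpoint. ∎

### E.5 The round robin

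On $\mathbf 1^\perp$, averaging the $b$-th pair is the orthogonal projection $v_bv_b^\top$, where $v_b$ is a Euclidean unit vector. We may take $v_{b+1}=Ov_b$, with $O$ a rotation by $2\pi/3$.

The product of the $Q$'s from a round $t$ in block $b$ to a round $t'$ in block $b+j$ is
$$\lambda^{t'-t+1}(-\tfrac12)^jv_{b+j}v_b^\top .$$
Its average over $b$ is $\frac12\lambda^{t'-t+1}\xi^j$, where $\xi=-O/2$ acts as the complex number $\frac12e^{\pm i\pi/3}$. The terms with $j=0$ are symmetric. Those with $j\ge1$ contribute
$$\frac{(\lambda+\dots+\lambda^N)^2}{2N}\cdot\frac{\xi}{1-\lambda^N\xi}$$
to $K$. The absolute value of the imaginary part is (5).
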